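\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\re}{\operatorname{Re}}

\title{Nearly unstable autoregressive processes without regular variation:\\ sharp variance bounds and a stochastic heat regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Jaisson and Rosenbaum studied nearly unstable AR($\infty$) processes with non-negative coefficients whose tail is equivalent to a multiple of $x^{-\alpha}$, and found a transition at $\alpha=1/2$. We assume only that the tail lies between multiples of $x^{-\alpha}$ and $x^{-\beta}$, with $0<\alpha<1$ and $0\leq\beta\leq\alpha$, and we find the exact worst-case growth exponent of the variance. The variance bound known for power tails follows from the lower tail bound alone if and only if $\alpha\geq 2/3$. The unit root equation has a covariance stationary solution for all such coefficients if and only if $\beta>\alpha^2/(2-5\alpha+4\alpha^2)$. We also construct coefficients with arbitrarily heavy tails for which there is no such solution. For these, along a sequence of parameters, the suitably reindexed process converges in finite dimensional distributions to the solution of a stochastic heat equation, while the cumulated process has the same limit as in the light tail case.
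\end{abstract}

\section{Introduction}

An autoregressive process of infinite order feeds its whole past back into its present value. Let $\phi=(\phi_j)_{j\geq1}$ be a non-negative sequence with sum one, and let the $\varepsilon_k$ be iid and centered, with unit variance. For $0<a<1$, we consider
\begin{equation}\label{ar}
y^a_k=\varepsilon_k+a\sum_{j=1}^k\phi_jy^a_{k-j},\qquad k\geq0.
\end{equation}
The process is nearly unstable when $a$ is close to one. In finite order, this situation classically leads to Ornstein-Uhlenbeck limits, see \cite{phillips,meer}.

The infinite order case is treated by Jaisson and Rosenbaum \cite{jr}. Write $\Fb(x)=\sum_{j>x}\phi_j$. When $\phi$ has a finite mean, the renormalized cumulated process converges to an integrated Ornstein-Uhlenbeck process. When $\Fb(x)\sim Kx^{-\alpha}$ with $0<\alpha<1$, the limit is the integral of a rough process if $\alpha>1/2$, and resembles a fractional Brownian motion with long memory if $\alpha<1/2$. The same transition governs the variance $V(a)=\sup_k\E[(y^a_k)^2]$. Indeed, Lemma A.3 of \cite{jr} gives
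\begin{equation}\label{jrbound}
V(a)=O\big((1-a)^{1/\alpha-2}\big)\qquad\text{for }\alpha>1/2,
\end{equation}
and its proof yields a logarithmic bound for $\alpha=1/2$ and a constant bound for $\alpha<1/2$.

These results suggest that the size of the tail selects the regime, and that a heavier tail means a smaller variance. We ask how far this remains true when the equivalent for $\Fb$ is replaced by the inequalities
$$K^{-1}x^{-\alpha}\leq\Fb(x)\leq Kx^{-\beta}.$$
The case $\beta=0$ just says that the tail is heavy.

For regularly varying tails, much is known about the underlying renewal sequence and its square summability, see \cite{ab,ak,cd,hs}. For general $\phi$, Giraitis, Surgailis and \v{S}karnulis \cite{gss} characterize the existence of a covariance stationary solution at $a=1$. Their criterion amounts to the boundedness of $V$, and is not a condition on the tail. To our knowledge, the optimal consequences of tail inequalities have not been determined.

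We show that the worst-case growth exponent of $V(a)$ in $1/(1-a)$ is the positive part of
\begin{equation}\label{v}
v=\begin{cases}
2-\dfrac1\alpha&\text{if }\alpha\geq2/3,\\[3mm]
\dfrac12-\dfrac{(1-\alpha)(2-3\alpha)}{2\alpha^2}\,\dfrac{\beta}{1-\beta}&\text{if }\alpha<2/3.
\end{cases}
\end{equation}
Thus \eqref{jrbound} requires only a lower bound on the tail when $\alpha\geq2/3$, and this is false for every smaller $\alpha$. Moreover, no lower bound on the tail, however slowly it decays, keeps the variance bounded. The examples which show this follow a regime absent from \cite{jr}: a long lag acts as a space dimension, and the process approaches the solution of a stochastic heat equation. These examples are lacunary. Each is one fixed sequence $\phi$, whose extremal behavior occurs along a sequence of values of $a$.

The closest precedent for these examples is Shepp's construction of recurrent symmetric random walks with arbitrarily heavy tails \cite{shepp}, see also \cite{grey}. We borrow from it the idea of using very distant atoms. Reading a long delay as a space variable is a familiar device in physics \cite{aglm}, and the planar model which then appears is related to the unit root spatial autoregressions of \cite{paulauskas}. For the upper bounds, the difficulty is that the imaginary part of the Fourier transform of $\phi$ can cancel. The resulting small values of $|1-\sum_j\phi_je^{ijz}|$ are studied, for a different problem, in \cite{gt}.

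In Section \ref{gs}, we express the variance through geometric sums. Section \ref{setting} gives our assumption. The results are stated and proved in Section \ref{main}, and Section \ref{volat} discusses their meaning for volatility models. The proofs of two Fourier estimates are given in an appendix.

\section{Geometric sums and the variance}\label{gs}

\subsection{Two representations}

Let $X$ have law $\phi$ and let $S_l$ be the sum of $l$ independent copies of $X$. For $0<a\leq1$, set
$$\psi^a_j=\sum_{l\geq0}a^l\,\PP[S_l=j],\qquad \psi_j=\psi^1_j.$$
Since $S$ is strictly increasing, $0\leq\psi^a_j\leq1$. For $a<1$, $(1-a)\psi^a$ is the law of a geometric sum $Y^a$ of copies of $X$. As in \cite{jr}, iterating \eqref{ar} gives
\begin{equation}\label{ma}
y^a_k=\sum_{j=0}^k\psi^a_j\varepsilon_{k-j},\qquad V(a)=\sum_{j\geq0}(\psi^a_j)^2.
\end{equation}
In particular, $V(a)$ increases to $V(1)=\sum_j\psi_j^2$ as $a\uparrow1$. With $\widetilde S$ an independent copy of $S$, we also have, for $a<1$ and $h\in\Z$,
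\begin{equation}\label{cov}
\gamma_a(h):=\lim_{k\to\infty}\E[y^a_ky^a_{k+h}]=\sum_{l,l'\geq0}a^{l+l'}\,\PP[S_l-\widetilde S_{l'}=h].
\end{equation}

The second representation is spectral. Define
$$\Psi(z)=\E[1-e^{izX}],\qquad E_u=\{z\in[-\pi,\pi]:|\Psi(z)|\leq u\},$$
and let $|E_u|$ be the Lebesgue measure of $E_u$. Since $\re\Psi\geq0$, we have $|1-a+a\Psi|\geq a\max(1-a,|\Psi|)$. Parseval's identity therefore gives
\begin{equation}\label{parseval}
V(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dz}{|1-a+a\Psi(z)|^2}\leq\frac1{\pi a^2}\int_{1-a}^{\infty}\frac{|E_u|}{u^3}\,du.
\end{equation}

We recall the criterion of \cite{gss}: the unit root equation
\begin{equation}\label{unit}
y_k=\varepsilon_k+\sum_{j\geq1}\phi_jy_{k-j},\qquad k\in\Z,
\end{equation}
has a covariance stationary solution if and only if $V(1)<\infty$. Indeed, if $V(1)<\infty$, then $\sum_j\psi_j\varepsilon_{k-j}$ is a solution. Conversely, the spectral measure $\rho$ of a solution satisfies $|\Psi(z)|^2\rho(dz)=dz/2\pi$. Hence $|\Psi|^{-2}$ is integrable, and $V$ is bounded.

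\subsection{Confinement}

Our lower bounds rest on the fact that a walk which travels far may still be confined to few sites.

\begin{lemma}\label{confine}
Let $\mathcal D\subset\{2,4,8,\ldots\}$. For $d\in\mathcal D$, let $\Lambda_d$ be a finite set such that $\PP[S_l\in\Lambda_d]\geq1/8$ for all $l\leq d$. Then, for $r\geq1$, $T\geq2$ and $a=1-1/T$,
$$\sum_{j\geq0}(\psi^a_j)^r\geq64^{-r}\sum_{d\in\mathcal D,\ d\leq T}d^{\,r}(\#\Lambda_d)^{1-r}.$$
\end{lemma}

\begin{proof}
For $d\in\mathcal D$ with $d\leq T$, put $g_d(j)=\sum_{d/2<l\leq d}a^l\,\PP[S_l=j]$. As $a^l\geq1/4$ in this sum, the mass of $g_d$ on $\Lambda_d$ is at least $d/64$. By H\"older's inequality, $\sum_jg_d(j)^r\geq(d/64)^r(\#\Lambda_d)^{1-r}$. Finally, $(\psi^a_j)^r\geq(\sum_dg_d(j))^r\geq\sum_dg_d(j)^r$.
\end{proof}

\section{The asymptotic setting}\label{setting}

The shape $\phi$ is fixed and $a$ tends to one. We replace the heavy tail assumption of \cite{jr} by the following one, where $0<\alpha<1$ and $0\leq\beta\leq\alpha$.

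\begin{assumption}\label{tails}
There exists $K\geq1$ such that for all $x\geq1$,
$$K^{-1}x^{-\alpha}\leq\Fb(x)\leq Kx^{-\beta}.$$
\end{assumption}

We will use the parameters
$$\theta=\frac1\alpha-\frac32,\qquad\kappa=\frac{1/\beta-1}{1/\alpha-1}\in[1,\infty].$$
The exponent \eqref{v} is then $v=1/2-\theta$ if $\theta\leq0$, and $v=1/2-\theta/\kappa$ if $\theta>0$. For $\beta=\alpha$, it is always equal to $2-1/\alpha$. The letters $c$ and $C$ stand for positive constants whose value can change at each occurrence.

The cumulated process studied in \cite{jr}, observed on the time scale $N$, is
$$Z^{a,N}_t=\frac{1-a}{\sqrt N}\Big(\sum_{k=0}^{\lfloor Nt\rfloor}y^a_k+(Nt-\lfloor Nt\rfloor)\,y^a_{\lfloor Nt\rfloor+1}\Big),\qquad t\in[0,1].$$

\section{Main results}\label{main}

\subsection{The upper bound}

\begin{theorem}\label{upper}
Under Assumption \ref{tails}, as $a\uparrow1$,
$$V(a)=\begin{cases}
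O\big((1-a)^{-v}\big)&\text{if }v>0,\\
O\big(|\log(1-a)|\big)&\text{if }v=0,\\
O(1)&\text{if }v<0.
\end{cases}$$
If $\beta=0$ and $\alpha<2/3$, so that $v=1/2$, we even have $V(a)=o\big((1-a)^{-1/2}\big)$.
\end{theorem}

The proof of \eqref{jrbound} in \cite{jr} uses the inequality $|\Psi(z)|\geq c|z|^\alpha$, which is not available here. We control instead the measure of the set where $\Psi$ is small. The next proposition is proved in the appendix.

\begin{proposition}\label{level}
Suppose that Assumption \ref{tails} holds and that the support of $\phi$ has greatest common divisor one. As $u\downarrow0$, we have $|E_u|=O(u^{2-v})$ if $v\geq0$, and $|E_u|=O(u^{2+\eta})$ for some $\eta>0$ if $v<0$. Moreover, $|E_u|=o(u^{3/2})$ if $\alpha<2/3$.
\end{proposition}

Dividing $X$ by the greatest common divisor of its support preserves Assumption \ref{tails} and all the sums $\sum_j(\psi^a_j)^r$. Theorem \ref{upper} therefore follows by inserting Proposition \ref{level} in \eqref{parseval}.

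\subsection{Extremal coefficients}

The bounds of Theorem \ref{upper} cannot be improved, including the logarithmic one. The case $\beta=0$, $\alpha<2/3$ is left to Section \ref{heavy}.

\begin{theorem}\label{lower}
Suppose that $v\geq0$, and that $\beta>0$ or $\alpha\geq2/3$. There exists $\phi$ satisfying Assumption \ref{tails} such that
$$\limsup_{a\uparrow1}\,(1-a)^vV(a)>0\quad\text{if }v>0,\qquad\limsup_{a\uparrow1}\frac{V(a)}{|\log(1-a)|}>0\quad\text{if }v=0,$$
and such that $\sum_j\psi_j^{r}=\infty$ for $r=(2-v)/(1-v)$.
\end{theorem}

\begin{proof}
Let $R$ satisfy $\PP[R>x]=x^{-\alpha}$ for $x\geq1$. For the above value of $r$, a set $\Lambda_d$ with $\#\Lambda_d\leq Cd^{2-v}$ contributes at least a positive constant to the sum in Lemma \ref{confine}. So the last claim holds as soon as such sets exist for infinitely many $d$.

If $\alpha\geq2/3$ or $\beta=\alpha$, then $v=2-1/\alpha$ and we take $X=\lceil R\rceil$. Since $\PP[S_d>x]\leq d\,\E[X\wedge x]/x\leq Cdx^{-\alpha}$, Lemma \ref{confine} applies with $\Lambda_d=\Z\cap[0,Cd^{1/\alpha}]$ for all dyadic $d$. This gives all the claims.

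From now on, $0<\beta<\alpha<2/3$, and constants depend only on $\alpha$ and $\beta$.

\emph{Step 1: the scales.} With a large integer $L$, we associate
$$p=L^{-\alpha},\quad M=\lceil L^{\alpha/\beta}\rceil,\quad D=L^\kappa,\quad M'=\lceil D^{\alpha/\beta}\rceil,\quad T=D^\alpha=p^{-\kappa},\quad T'=T^{\alpha/\beta}.$$
Since $\kappa>\alpha/\beta>1$, the ratios $M/L$, $D/M$ and $M'/D$ tend to infinity with $L$. Furthermore,
\begin{equation}\label{scales}
D^{1-\alpha}=D/T=pL^{\alpha/\beta}\leq pM,\qquad pT\geq1,\qquad\PP[R>M']\leq1/T'.
\end{equation}
Choose $L_1$ large, and then integers $L_n$ with $L_{n+1}^{1-\alpha}\geq M'_n$. Each $L_n$ defines a stage of the construction. We drop the index $n$ when working with one stage.

\emph{Step 2: the law of $X$.} We set $X=\lceil R\rceil$, unless $R$ belongs to the interval $(L,M']$ of some stage. In that case,
$$X=\begin{cases}
M-\Delta&\text{if }L<R\leq M,\\
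M\lceil R/M\rceil&\text{if }M<R\leq D,\\
M'&\text{if }D<R\leq M'.
\end{cases}$$
Here $\Delta$ is independent of $R$, takes its values in $\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$, and has mean
$$s=\frac{\E[X;R\leq L]}{\PP[L<R\leq M]}.$$
The numerator involves only earlier stages. The role of $\Delta$ is to cancel the drift of the small steps modulo $M$.

On $\{R\leq L\}$, the spacing of the stages gives $X\leq\max(L^{1-\alpha},\lceil R\rceil)\leq L$. Hence $\E[X;R\leq L]\leq CL^{1-\alpha}=CpL$, and $\Delta\leq CL\leq M/2$ if $L_1$ is large enough. It follows that in all cases $R/2\leq X\leq2R^{\alpha/\beta}$. Thus the law of $X$ satisfies Assumption \ref{tails}.

\emph{Step 3: confinement.} Fix a stage. On $\{R\leq M'\}$, we have $X=A+MB+M'J$, where
$$A=X\one_{R\leq L}-\Delta\one_{L<R\leq M},\qquad B=\lceil R/M\rceil\one_{L<R\leq D},\qquad J=\one_{D<R\leq M'}.$$
By Step 2, $\E[A]=0$ and $\E[A^2]\leq CpL^2$. By \eqref{scales},
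$$\E[B]\leq p+CD^{1-\alpha}/M\leq Cp,\qquad B\leq2D/M\leq2pT.$$
Also $1/(2T)\leq\E[J]\leq1/T$. Hence $b=\E[B]/\E[J]$ is at most $CpT$, and $B-bJ$ is centered with variance at most $Cp^2T$.

Let $d\in[T,T']$ be a power of two and let $l\leq d$. Denote by $A_l$, $B_l$, $J_l$ the sums of these variables over the first $l$ steps. With probability at least $(1-1/T')^{T'}\geq1/4$, none of the first $l$ copies of $R$ exceeds $M'$, and then $S_l=A_l+MB_l+M'J_l$. By the Chebyshev and Markov inequalities, with probability at least $7/8$,
$$|A_l|\leq CL\sqrt{pd},\qquad|B_l-bJ_l|\leq Cp\sqrt{Td},\qquad0\leq J_l\leq Cd/T.$$
The three upper bounds are at least one. Counting the integer triples which satisfy these inequalities, we obtain a set $\Lambda_d$ as in Lemma \ref{confine} with
$$\#\Lambda_d\leq CLp^{3/2}T^{-1/2}d^2=CT^{-v}d^2,$$
because $Lp^{3/2}=p^{-\theta}=T^{\theta/\kappa}$.

\emph{Step 4: conclusion.} Apply Lemma \ref{confine} with exponent $2$. Each dyadic $d\in[T,T']$ contributes at least $cT^v$. Thus $V(1-1/(2T))\geq cT^v$ at every stage. If $v=0$, summing over $d$ gives $V(1-1/T')\geq c\log T'$. Finally, for the dyadic $d\in[T,2T)$ we have $\#\Lambda_d\leq Cd^{2-v}$, which proves the last claim.
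\end{proof}

\subsection{The arbitrarily heavy tail case}\label{heavy}

Let $U$ be the stationary solution of the stochastic heat equation
$$\partial_tU=\tfrac12\partial_x^2U-U+\xi,$$
where $\xi$ is a white noise on $\R^2$. It is the centered stationary Gaussian field with covariance
\begin{equation}\label{Gamma}
\Gamma(t,x)=\frac1{4\pi^2}\int_{\R^2}\frac{e^{-i(t\lambda+x\zeta)}}{\lambda^2+(1+\zeta^2/2)^2}\,d\lambda\,d\zeta=\frac12\int_{|t|}^\infty\frac{e^{-s-x^2/(2s)}}{\sqrt{2\pi s}}\,ds.
\end{equation}
In particular, $\Gamma(0,0)=1/(2\sqrt2)$. We set $y^a_k=0$ for $k<0$.

\begin{theorem}\label{she}
Let $\omega$ be any positive function tending to zero at infinity. There exist $\phi$, with $\Fb(x)\geq\omega(x)$ for all large $x$, and $T_n\to\infty$, such that the following holds with $a_n=1-1/T_n$.
\begin{enumerate}
\item[(i)] We have $V(a_n)\geq\omega(T_n)\sqrt{T_n}$, $V(a_n)\to\infty$ and $\sum_j\psi_j^3=\infty$.
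\item[(ii)] There are integers $k_n$ and real numbers $P_n,\nu_n,\ell_n\to\infty$ such that, with
$$h_n(t,x)=\big\lfloor P_n\lfloor\nu_nt\rfloor+\ell_nx\big\rfloor,$$
the fields
$$U^n(t,x)=\sqrt{\Gamma(0,0)/V(a_n)}\;y^{a_n}_{k_n+h_n(t,x)},\qquad(t,x)\in\R^2,$$
converge to $U$ in finite dimensional distributions.
\item[(iii)] There are integers $N_n\to\infty$ such that $Z^{a_n,N_n}$ converges in law in $C[0,1]$ to the process $\int_0^t(1-e^{-(t-s)})\,dW_s$, where $W$ is a Brownian motion.
\end{enumerate}
\end{theorem}

Part (i) shows that the bound $o((1-a)^{-1/2})$ of Theorem \ref{upper} is optimal. In Part (ii), the series is cut into cycles of length $P_n$. The number of the cycle becomes the time variable, and the position within the cycle becomes the space variable. The limit in Part (iii) is the one found in \cite{jr} for light tails.

The proof compares $S$ with a planar walk. We need the following estimate, which is proved in the appendix.

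\begin{proposition}\label{planar}
Let $(X^*,I)$ be a bounded random vector of $\Z^2$. Suppose that it equals $(0,1)$ with probability $p>0$, that it is otherwise of the form $(j,0)$ with $j\geq1$, and that it equals $(1,0)$ with positive probability. Set $s=\E[X^*]/p$ and $\sigma^2=\E[(X^*-sI)^2]$. Let $S^*$ and $\widetilde S^*$ be independent walks with this step, and for $a=1-1/T$ put
$$\gamma^*_T(j_1,j_2)=\sum_{l,l'\geq0}a^{l+l'}\,\PP[S^*_l-\widetilde S^*_{l'}=(j_1,j_2)].$$
Then, as $T\to\infty$,
$$\sup_{(j_1,j_2)\in\Z^2}\Big|\frac{p\sigma}{\sqrt T}\gamma^*_T(j_1,j_2)-\Gamma\Big(\frac{j_2}{pT},\frac{j_1-sj_2}{\sigma\sqrt T}\Big)\Big|\to0.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{she}]
\emph{Step 1: the construction.} Start from $M_0=1$, $p_0=1$ and $p_1=1/2$. At stage $n\geq1$, the numbers $M_0,\ldots,M_{n-1}$ and $p_0,\ldots,p_n$ are known. We choose a large integer $T_n$, with $T_n>2M_{n-1}$ and $p_nT_n\geq n$, and we set $p_{n+1}=T_n^{-4}$. Only then do we choose an integer $M_n\geq T_n^3$ such that $\omega\leq p_{n+1}$ on $[M_n,\infty)$. Define
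$$\PP[X=M_n]=p_n-p_{n+1},\qquad n\geq0.$$
For $n\geq1$ and $M_n\leq x<M_{n+1}$, we have $\Fb(x)=p_{n+1}\geq\omega(x)$.

It remains to say how large $T_n$ must be. Fix $n$ and write $T,a,p,M$ for $T_n,a_n,p_n,M_n$. The law of
$$(X^*,I)=(X\one_{X<M},\one_{X\geq M})$$
is known before $T$ is chosen, and it satisfies the conditions of Proposition \ref{planar}. With $s$ and $\sigma$ as there, we take
$$P_n=M+s,\qquad\nu_n=pT,\qquad\ell_n=\sigma\sqrt T,\qquad N_n=\lceil pT\rceil M.$$
All four tend to infinity with $n$, since $pT\geq n$ and $\sigma^2\geq1/2$. The estimates of Steps 2 and 3 are uniform in $M\geq T^3$ and in all later choices.

\emph{Step 2: the covariances.} Build $S$ and $S^*$ from the same copies of $X$, and likewise $\widetilde S$ and $\widetilde S^*$. Suppose that $l,l'\leq T^2$ and that none of the $l+l'$ steps exceeds $M$. Writing $S^*_l-\widetilde S^*_{l'}=(j_1',j_2')$, we then have
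$$S_l-\widetilde S_{l'}=j_1'+Mj_2',\qquad|j_1'|\leq T^2M_{n-1}<M/2.$$
An integer has at most one representation $j_1+Mj_2$ with $|j_1|<M/2$. So for $|j_1|<M/2$, \eqref{cov} gives
\begin{equation}\label{lift}
|\gamma_a(j_1+Mj_2)-\gamma^*_T(j_1,j_2)|\leq\sum_{l,l'\geq0}a^{l+l'}\Big(\frac{l+l'}{T^4}+\one_{l\vee l'>T^2}\Big)\leq\frac2T+2T^2e^{-T}.
\end{equation}
For $(t,x)$ and $(t',x')$ in $[-n,n]^2$, we can write $h_n(t,x)-h_n(t',x')=j_1+Mj_2$ with
$$|j_2-pT(t-t')|\leq1,\qquad|j_1-sj_2-\sigma\sqrt T(x-x')|\leq1.$$
In particular $j_1=O(T)$, so that $|j_1|<M/2$ for large $T$. Combine \eqref{lift}, Proposition \ref{planar} and the uniform continuity of $\Gamma$. For $T$ large enough and all such pairs of points, we get
\begin{equation}\label{approx}
\Big|\frac{p\sigma}{\sqrt T}\gamma_a\big(h_n(t,x)-h_n(t',x')\big)-\Gamma(t-t',x-x')\Big|\leq\frac1{10n}.
\end{equation}
Taking equal points gives $V(a)\geq\sqrt T/(4p\sigma)$. This exceeds both $n$ and $\omega(T)\sqrt T$ for $T$ large enough.

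\emph{Step 3: the sum of cubes.} The variable $X^*-sI$ is centered with variance $\sigma^2$. So for $l\leq d\leq T$, with probability at least $3/4-T^{-3}$, $S_l$ belongs to
$$\Lambda_d=\{j_1+Mj_2:\ (j_1,j_2)\in\Z^2,\ 0\leq j_2\leq d,\ |j_1-sj_2|\leq2\sigma\sqrt d\}.$$
This set has at most $C\sigma d^{3/2}$ elements. Lemma \ref{confine} with $r=3$ gives $\sum_j\psi_j^3\geq c\sigma^{-2}\log T$, which exceeds $n$ for $T$ large enough. We now fix $T_n$ so that all the requirements of Steps 1 to 3 hold. This defines $\phi$ and proves (i).

\emph{Step 4: proof of (ii).} The function $h_n$ takes finitely many values on $[-n,n]^2$. By \eqref{cov}, we can choose $k_n$ so large that the covariances of the corresponding variables $y^{a_n}_{k_n+h_n(t,x)}$ are within $1$ of their limits. Then \eqref{approx} and $V(a_n)\to\infty$ show that the covariance of $U^n$ converges to $\Gamma$. By \eqref{ma} and $\psi^a_j\leq1$, a fixed linear combination of values of $U^n$ is a weighted sum of the $\varepsilon_k$ whose largest weight is $O(V(a_n)^{-1/2})$. Lindeberg's theorem concludes.

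\emph{Step 5: proof of (iii).} We drop the index $n$ again. For $\lambda>0$,
$$\E[e^{-\lambda Y^a/N}]=\frac1{1+(T-1)\,\E[1-e^{-\lambda X/N}]}.$$
In $(T-1)\,\E[1-e^{-\lambda X/N}]$, the event $\{X<M\}$ contributes at most $\lambda TM_{n-1}/M\leq\lambda/T$, and the event $\{X>M\}$ at most $T^{-3}$. The atom at $M$ contributes $(T-1)(p-T^{-4})(1-e^{-\lambda/\lceil pT\rceil})$, which tends to $\lambda$. Hence $Y^a/N$ converges in law to a standard exponential variable.

Let $W^N$ interpolate linearly the values $W^N_{k/N}=N^{-1/2}\sum_{0\leq j\leq k}\varepsilon_j$, $k\in\Z$. By \eqref{ma},
$$Z^{a,N}_t=\int_{[0,\infty)}W^N_{t-u}\,\PP[Y^a/N\in du].$$
By the theorems of Donsker and Skorohod, we may assume that $W^N\to W$ uniformly on $(-\infty,1]$, where $W$ vanishes at negative times. Almost surely, the functions $u\mapsto W_{t-u}$, $t\in[0,1]$, are uniformly bounded and equicontinuous on $[0,\infty)$. Therefore $Z^{a,N}_t$ converges uniformly to
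$$\int_0^te^{-u}W_{t-u}\,du=\int_0^t(1-e^{-(t-u)})\,dW_u.$$
This is the required limit.
\end{proof}

\subsection{Two exact thresholds}

\begin{corollary}\label{stationary}
Let $0<\alpha<1$ and $0\leq\beta\leq\alpha$. Equation \eqref{unit} has a covariance stationary solution for every $\phi$ satisfying Assumption \ref{tails} if and only if
$$\beta>\frac{\alpha^2}{2-5\alpha+4\alpha^2}.$$
\end{corollary}

\begin{proof}
By Theorems \ref{upper}, \ref{lower} and \ref{she}, the last one with $\omega(x)=x^{-\alpha}$, we have $V(1)<\infty$ for all these $\phi$ exactly when $v<0$. For $\alpha<2/3$, this means $\kappa<2\theta$, that is $1/\beta<2/\alpha^2-5/\alpha+4$. For $\alpha\geq2/3$, we have $v>0$, and the stated threshold is larger than $\alpha$.
\end{proof}

\begin{corollary}\label{powers}
Suppose that $v\geq0$, and let $r\geq1$. Then $\sum_j\psi_j^r<\infty$ for every $\phi$ satisfying Assumption \ref{tails} if and only if $r>(2-v)/(1-v)$. For $\beta=0$, this condition reads
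$$r>\max\Big(3,\frac1{1-\alpha}\Big).$$
\end{corollary}

\begin{proof}
Necessity follows from Theorems \ref{lower} and \ref{she}, since $\psi_j\leq1$. For sufficiency, we may suppose that the support of $\phi$ has greatest common divisor one. The conjugate exponent of $r$ satisfies $r'<2-v\leq2$, so $1/\Psi\in L^{r'}$ by Proposition \ref{level}. The Fourier transform of $\psi^a$ is bounded in modulus by $1/(a|\Psi|)$. Apply the Hausdorff-Young inequality and let $a\uparrow1$.
\end{proof}

For an integer $r\geq2$, the common points of $r$ independent copies of $S$ form a renewal set with expected size $\sum_j\psi_j^r$. This set is almost surely infinite exactly when the sum diverges. Thus, however heavy we require the tail to be, three independent renewal processes can have infinitely many common points. Four cannot, as soon as $\Fb(x)\geq cx^{-\alpha}$ for some $\alpha<3/4$.

\section{Application to volatility modeling}\label{volat}

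In \cite{jr}, the process $y^a$ models a log-volatility, and $\alpha\simeq0.6$ is identified as the value matching the observed roughness. This value lies below $2/3$, where a lower bound on the tail is not enough to give \eqref{jrbound}. For $\alpha=0.6$, a power tail gives a variance of order $(1-a)^{-1/3}$. Some sequences with much heavier tails give, along a sequence of values of $a$, a variance of order almost $(1-a)^{-1/2}$.

Corollary \ref{stationary} measures how much irregularity the stationary regime $\alpha<1/2$ tolerates. For instance, suppose that $\Fb(x)\geq cx^{-1/3}$. An upper bound $\Fb(x)\leq Cx^{-\beta}$ then guarantees a covariance stationary log-volatility at $a=1$ exactly when $\beta>1/7$.

Finally, by \eqref{Gamma},
$$\E[(U(t,0)-U(0,0))^2]\sim\sqrt{2|t|/\pi},\qquad t\to0.$$
So in Theorem \ref{she}, the log-volatility sampled once per cycle has a rough limit, with Hurst parameter $1/4$. Its cumulated sums converge nevertheless to an integrated Ornstein-Uhlenbeck process, whose derivative has Hurst parameter $1/2$. Without a regularity assumption on $\phi$, the limit of the cumulated process thus need not reflect the roughness seen in samples of the process itself.

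\appendix

\section{Appendix}

\subsection{Proof of Proposition \ref{level}}

For $x\geq1$, we write
$$m(x)=\E[X;X\leq x],\qquad G(x)=\E[X\wedge x]=m(x)+x\Fb(x).$$
The first three lemmas hold for any $\phi$. The first one is a local form of the classical weak type inequality for analytic functions with positive real part.

\begin{lemma}\label{poisson}
For $x\geq1$ and $u>0$, we have $|E_u\cap[-1/x,1/x]|\leq128\pi u/G(x)$.
\end{lemma}

\begin{proof}
The function $H(w)=1/(u+1-\E[w^X])$ is analytic in the unit disc and continuous on its closure, and its real part is positive. For $z\in E_u$,
$$\re H(e^{iz})=\frac{u+\re\Psi(z)}{|u+\Psi(z)|^2}\geq\frac1{4u}.$$
With $\rho=e^{-1/x}$, the Poisson kernel $(1-\rho^2)/|e^{iz}-\rho|^2$ is at least $x/8$ for $|z|\leq1/x$. Poisson's formula and the inequality $1-e^{-t}\geq(t\wedge1)/2$ give
$$\frac{x}{64\pi u}\,|E_u\cap[-1/x,1/x]|\leq H(\rho)\leq\frac1{\E[1-e^{-X/x}]}\leq\frac{2x}{G(x)},$$
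which is the claim.
\end{proof}

The next lemma limits the cancellation between small and large steps.

\begin{lemma}\label{cancel}
Let $x\geq1$ be such that $1/x\in E_u$. If $\Fb(x)\geq u$, then $m(x)\leq5x\sqrt{u\Fb(x)}$. In all cases, with $q=\max(\Fb(x),u)$,
$$G(x)\geq\tfrac15\,m(x)\sqrt{q/u}.$$
\end{lemma}

\begin{proof}
We have $|\E[\sin(X/x)]|\leq u$ and $\E[\sin^2(X/x)]\leq2\re\Psi(1/x)\leq2u$. By the Cauchy-Schwarz inequality,
$$\frac{m(x)}{2x}\leq\E[\sin(X/x);X\leq x]\leq u+\sqrt{2u\Fb(x)}.$$
The first claim follows. For the second one, use $G(x)\geq x\Fb(x)$ if $\Fb(x)\geq u$, and $G(x)\geq m(x)$ otherwise.
\end{proof}

We also use the well known subadditivity of $\sqrt{|\Psi|}$, in the following form.

\begin{lemma}\label{subadd}
If $z,z'\in E_u$, then $|\Psi(z-z')|\leq4u$.
\end{lemma}

\begin{proof}
Write $\Psi(z-z')=\Psi(z)+\Psi(-z')-\E[(1-e^{izX})(1-e^{-iz'X})]$. Since $\E[|1-e^{izX}|^2]=2\re\Psi(z)\leq2u$, and likewise for $z'$, the last term has modulus at most $2u$.
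\end{proof}

The lower bound on the tail enters only through the next lemma.

\begin{lemma}\label{trim}
Under Assumption \ref{tails}, if $\Fb(x)\leq q\leq1/(2K)$, then $m(x)\geq cq^{1-1/\alpha}$.
\end{lemma}

\begin{proof}
The point $x_q=(2Kq)^{-1/\alpha}\geq1$ satisfies $\Fb(x_q)\geq2q$. Hence $\PP[x_q<X\leq x]\geq q$ and $m(x)\geq qx_q$.
\end{proof}

We turn to Proposition \ref{level}. Constants now depend on $\alpha$, $\beta$ and $K$.

\emph{Step 1: using the lower tail bound.} The set $E_u$ is a compact symmetric neighborhood of zero. Define
$$1/N=\max E_u,\qquad p=\max(\Fb(N),u).$$
By the assumption on the support, zero is the only root of $\Psi$ in $[-\pi,\pi]$. So $N\to\infty$ and $p\to0$ as $u\downarrow0$. We take $u$ small enough that $N\geq1$ and $4p\leq1/(2K)$. Lemmas \ref{poisson}, \ref{cancel} and \ref{trim} give
\begin{equation}\label{first}
|E_u|\leq\frac{Cu}{G(N)}\leq\frac{Cu^{3/2}}{m(N)\sqrt p}\leq Cu^{3/2}p^\theta.
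\end{equation}
If $\theta\leq0$, then $p\geq u$ yields $|E_u|\leq Cu^{3/2+\theta}=Cu^{2-v}$. If $\theta>0$, then $|E_u|=o(u^{3/2})$. This settles the cases $\alpha\geq2/3$ and $\beta=0$, as well as the last claim of the proposition.

\emph{Step 2: using the upper tail bound.} Let $\alpha<2/3$ and $\beta>0$. We claim that
\begin{equation}\label{second}
|E_u|\leq Cu^2p^{\theta-\kappa/2}.
\end{equation}
If $p=u$, this follows from \eqref{first}, since $\kappa\geq1$. So suppose that $p=\Fb(N)>u$. By Lemmas \ref{cancel} and \ref{trim},
\begin{equation}\label{Nlarge}
\frac1N\leq\frac{5\sqrt{up}}{m(N)}\leq Cu^{1/2}p^{1+\theta}.
\end{equation}
Put $\tau=\alpha/(2(1-\alpha))$. Then
$$0<\tau<1,\qquad\tau(1/\alpha-1)=1/2,\qquad\tau(1/\beta-1)=\kappa/2.$$

We first find a scale beyond $N$ which carries enough mass. With $M_0=(2K/p)^{1/\beta}$, Assumption \ref{tails} gives $\PP[N<X\leq M_0]\geq p/2$. The intervals $(M/2,M]$, where $M=2^{-j}M_0>N$ and $j\geq0$, cover $(N,M_0]$. Since $\sum_j2^{-j\tau}<\infty$, one of them has probability at least $cp2^{-j\tau}$. For this $M\in(N,M_0]$,
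\begin{equation}\label{mass}
m(M)\geq cpM(M/M_0)^\tau.
\end{equation}

We next repeat Step 1 inside $[-1/M,1/M]$. Let $1/N'=\max(E_{4u}\cap[0,1/M])$ and $q=\max(\Fb(N'),4u)\leq4p$. We have $m(N')\geq m(M)$, and $m(N')\geq cq^{1-1/\alpha}$ by Lemma \ref{trim}. The geometric mean of these two bounds, with weights $1-\tau$ and $\tau$, gives
$$m(N')\geq c\,m(M)^{1-\tau}q^{-1/2}.$$
By Lemmas \ref{poisson} and \ref{cancel},
$$|E_{4u}\cap[-1/M,1/M]|\leq\frac{Cu}{G(N')}\leq Cu^{3/2}m(M)^{\tau-1}.$$

Now cover $[-1/N,1/N]$ by at most $3M/N$ intervals of length $1/M$. By Lemma \ref{subadd}, the part of $E_u$ in each of them is contained in a translate of $E_{4u}\cap[-1/M,1/M]$. Thus
$$|E_u|\leq\frac{Cu^{3/2}}N\,M\,m(M)^{\tau-1}.$$
By \eqref{mass},
$$M\,m(M)^{\tau-1}\leq Cp^{-1}(pM_0)^\tau(M/M_0)^{\tau^2}\leq Cp^{-1-\kappa/2}.$$
Together with \eqref{Nlarge}, this proves \eqref{second}.

\emph{Step 3: conclusion.} If $v\geq0$, then $2\theta/\kappa\leq1$. Take the geometric mean of \eqref{first} and \eqref{second} with weights $1-2\theta/\kappa$ and $2\theta/\kappa$. The powers of $p$ cancel, and
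$$|E_u|\leq Cu^{3/2+\theta/\kappa}=Cu^{2-v}.$$
If $v<0$, then $\theta>\kappa/2$. Either $p=u$, or $p\leq KN^{-\beta}$ and \eqref{Nlarge} holds. In both cases $p\leq Cu^{\beta/2}$. So \eqref{second} gives $|E_u|\leq Cu^{2+\eta}$ with $\eta=\beta(\theta-\kappa/2)/2>0$. \qed

\subsection{Proof of Proposition \ref{planar}}

Constants here depend on the law of $(X^*,I)$. Set $\Psi^*(z,w)=\E[1-e^{i(zX^*+wI)}]$. By Fourier inversion,
$$\gamma^*_T(j_1,j_2)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{e^{-i(j_1z+j_2w)}}{|1/T+a\Psi^*(z,w)|^2}\,dz\,dw.$$
Since $X^*I=0$ and $\E[X^*]=ps$, Taylor's formula gives
\begin{equation}\label{taylor}
\Psi^*(z,w)=-ip(sz+w)+\tfrac12\big(\E[(X^*)^2]z^2+pw^2\big)+O(|z|^3+|w|^3).
\end{equation}
The steps $(1,0)$ and $(0,1)$ have positive probability, so $\re\Psi^*(z,w)\geq c(z^2+w^2)$ on $[-\pi,\pi]^2$. With \eqref{taylor}, this also yields $p|sz+w|\leq C|\Psi^*(z,w)|$. Hence, for $T\geq2$,
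\begin{equation}\label{dom}
|1+aT\Psi^*(z,w)|\geq c\big(1+Tz^2+Tp|sz+w|\big).
\end{equation}

We change variables to $\zeta=\sigma\sqrt T\,z$ and $\lambda=pT(sz+w)$. Then $d\zeta\,d\lambda=p\sigma T^{3/2}dz\,dw$ and
$$j_1z+j_2w=t\lambda+x\zeta,\qquad\text{where }t=\frac{j_2}{pT},\quad x=\frac{j_1-sj_2}{\sigma\sqrt T}.$$
We obtain
$$\frac{p\sigma}{\sqrt T}\gamma^*_T(j_1,j_2)=\frac1{4\pi^2}\int_{\R^2}e^{-i(t\lambda+x\zeta)}f_T(\lambda,\zeta)\,d\lambda\,d\zeta,$$
where $f_T=|1+aT\Psi^*(z,w)|^{-2}$ on the image of $[-\pi,\pi]^2$, and $f_T=0$ elsewhere. As $\sigma^2=\E[(X^*)^2]+ps^2$, \eqref{taylor} shows that $f_T$ converges pointwise to $|1-i\lambda+\zeta^2/2|^{-2}$. By \eqref{dom}, $f_T\leq C(1+\zeta^2+|\lambda|)^{-2}$, which is integrable on $\R^2$. So $f_T$ converges in $L^1$, and its Fourier transform converges uniformly. Comparing with \eqref{Gamma} ends the proof. \qed

\end{document}
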